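# Approximate completion of dictionaries by many incoherent bases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In prime power dimension $N$, any orthonormal basis of $\mathbb C^N$ belongs to a family of $N+1$ mutually unbiased bases. Gribonval and Nielsen asked whether highly redundant incoherent dictionaries can still be built when two bases are prescribed. Exact completion may fail, but we show that an approximate completion always exists. To any $B$ orthonormal bases in such a dimension one can add $N+1$ orthonormal bases whose mutual inner products have modulus $(1+o(1))/\sqrt N$, and whose coherence with the given atoms is $O(\sqrt{(\log B+\log\log N)/N})$. This follows from a deformation theorem, valid in every dimension, for unions of polynomially many orthonormal bases. For polynomially redundant incoherent unions of bases whose Gram matrix must be preserved up to $\delta/\sqrt N$, where $1/N\le\delta\le1$, and for $B\le e^N$, we determine the best coherence that can be guaranteed: its order is $\sqrt{(\log B+\log\log N+\log(1/\delta))/N}$. We also prove that rotating a fixed dictionary of this kind cannot beat $\sqrt{\log N/N}$ against a worst-case pair of bases.

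**Keywords:** Redundant dictionary, coherence, mutually unbiased bases, sparse decomposition, optimal transport, concentration of measure.

## 1. INTRODUCTION

A signal that mixes several kinds of structure is seldom sparse in one orthonormal basis, and it is common to decompose it in a union of bases [1–3]. The application usually dictates a few of these bases. One would like to add many more, without losing the uniqueness of sparse decompositions.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. In this paper a *dictionary* is a finite family $\mathcal D=\{g_k\}$ of unit vectors, or *atoms*, in $\mathbb F^N$. It has *upper frame bound* $B\ge1$ if

$$\sum_k|\langle x,g_k\rangle|^2\le B\|x\|^2,\qquad x\in\mathbb F^N,\tag{1}$$

which is the case for a union of $B$ orthonormal bases. The *coherence* of a dictionary and the coherence between two dictionaries are

$$M(\mathcal D):=\max_{k\ne k'}|\langle g_k,g_{k'}\rangle|,\qquad M(\mathcal D,\mathcal V):=\max_{g\in\mathcal D,\ v\in\mathcal V}|\langle g,v\rangle|.\tag{2}$$

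The coherence between two orthonormal bases is at least $1/\sqrt N$. In case of equality they are called *mutually unbiased*. There are $N+1$ mutually unbiased bases in $\mathbb C^N$ when $N$ is a prime power [4], and $N/2+1$ in $\mathbb R^N$ when $N$ is a power of $4$ [5].

A rotation makes such a family contain any one given basis. Gribonval and Nielsen [1, Sections 5.2 and 6] asked what happens when two bases are fixed, and more generally whether incoherent families can be built incrementally. The exact problem has a negative answer: already in $\mathbb C^4$ some unbiased pairs belong to no family of $N+1$ unbiased bases [6], and the same is true of the Dirac–Fourier pair in dimensions $6$ and $10$ [7, 8]. Approximately unbiased families have been constructed in [10] (see the survey [9]), but these constructions do not accommodate prescribed bases.

For a general $\mathcal D$, the best earlier estimate we know comes from rotating an unbiased family $\mathcal V$ at random, and it is $M(\mathcal D,\mathcal V)=O(\sqrt{\log(BN)/N})$. The theorems of Spencer [11] and Gluskin [12] remove the factor $\sqrt{\log N}$ if only one vector is added. Recent work on bounded polynomials [13, 14] removes it for one basis and some special dictionaries of reproducing kernels. However, any guarantee for one additional basis that depends only on $B$ and $N$ is at least of order $\sqrt{\log B/N}$ (see Section 4.4), so using it $N$ times brings the logarithm back. In Sections 2 and 3 we construct all the new bases together, and we obtain the following result.

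**THEOREM 1.1.** *There is an absolute constant $C$ with the following property. Let $N\ge3$ be a prime power, let $\mathcal D$ be any dictionary in $\mathbb C^N$ with upper frame bound $B$, and let $0<\delta\le1$. There is a union $\widetilde{\mathcal V}$ of $N+1$ orthonormal bases such that*

$$\frac{1-\delta}{\sqrt N}\le|\langle u,v\rangle|\le\frac{1+\delta}{\sqrt N}\tag{3}$$

*whenever $u$ and $v$ belong to different bases of $\widetilde{\mathcal V}$, and*

$$M(\mathcal D,\widetilde{\mathcal V})\le C\sqrt{\frac{\log B+\log\log N+\log(1/\delta)}{N}}.\tag{4}$$

*The same holds in $\mathbb R^N$, with $N/2+1$ bases, when $N\ge4$ is a power of $4$.*

The proof uses no algebraic property of unbiased bases. It deforms any union $\mathcal V$ of polynomially many orthonormal bases while hardly changing its Gram matrix. Let us call *$\delta$-copy* of $\mathcal V$ a family $\widetilde{\mathcal V}=\{\tilde v:v\in\mathcal V\}$ in which each basis of $\mathcal V$ is replaced by an orthonormal basis and

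$$|\langle\tilde u,\tilde v\rangle-\langle u,v\rangle|\le\delta/\sqrt N,\qquad u,v\in\mathcal V.\tag{5}$$

The cost of joining two dictionaries is then

$$\chi(N,L,B,\delta):=\sup_{\mathcal D,\mathcal V}\ \inf_{\widetilde{\mathcal V}}\ \sqrt N\,M(\mathcal D,\widetilde{\mathcal V}).\tag{6}$$

Here $\mathcal D$ has upper frame bound $B$, $\mathcal V$ is a union of $L$ orthonormal bases with $M(\mathcal V)\le(\log N)/\sqrt N$, and $\widetilde{\mathcal V}$ is a $\delta$-copy of $\mathcal V$. In Section 4 we prove lower estimates that determine the order of this cost.

**THEOREM 1.2.** *Fix $0<\alpha\le\beta$. In both the real and the complex case, for $N$ large enough, $N^\alpha\le L\le N^\beta$, $1\le B\le e^N$ and $1/N\le\delta\le1$,*

$$\chi(N,L,B,\delta)\asymp\sqrt{\log B+\log\log N+\log(1/\delta)},\tag{7}$$

*with constants that depend only on $\alpha$ and $\beta$.*

Section 4 also shows why two prescribed bases differ from one. For any fixed family of $N$ mutually unbiased bases, there is a pair of orthonormal bases whose coherence with *every* rotation of the family is at least $c\sqrt{\log N/N}$ (Theorem 4.2). Thus a relative change $\delta=1/\log N$ in the inner products lowers the loss from $\sqrt{\log N}$ to $\sqrt{\log\log N}$.

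The lower estimates involving $\delta$ and $\log\log N$ concern copies of prescribed dictionaries. We do not prove that these two terms are necessary in Eq. (4) when only the moduli in Eq. (3) are imposed.

## 2. CLIPPING WITH RESPECT TO A DICTIONARY

In this section we build a nonlinear map that removes the large inner products of a vector with the atoms of $\mathcal D$, and that moves a random orthonormal basis very little in operator norm. Truncation of frame coefficients is a familiar device, for instance in Kashin representations [15]. What we need in addition is that the truncation error be small in every direction.

### 2.1. Definitions and tools

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. In the real case "unitary" means orthogonal. A standard Gaussian vector $\gamma$, or matrix $\Gamma$, has independent centered Gaussian entries with $\mathbb E|\gamma_k|^2=1$, circularly symmetric in the complex case. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\alpha$ and $\beta$ when these parameters are present.

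We use the following classical facts [16–18]. If $f$ is a real $1$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-s^2/2}$. For the uniform measure on the unit sphere of $\mathbb F^N$, and for the Haar measure on $SO(N)$ or $SU(N)$ with the Frobenius distance, the bound is $2e^{-cNs^2}$. For a real standard Gaussian vector, the Poincaré inequality reads $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

We also need Rudelson's inequality [19, 20]: independent random vectors $y_j\in\mathbb F^N$ satisfy

$$\mathbb E\Big\|\sum_jy_jy_j^*\Big\|\le C\Big\|\sum_j\mathbb E\,y_jy_j^*\Big\|+C\log(2N)\,\mathbb E\max_j\|y_j\|^2.\tag{8}$$

The last tool is the contraction theorem of [21] (see also [22]).

**THEOREM 2.1 (CAFFARELLI).** *Let $p(x)=e^{-\|x\|^2/2-H(x)}$ be a probability density on $\mathbb R^N$, with $H:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ convex. The almost everywhere unique gradient of a convex function that sends the standard Gaussian measure to $p$ has a $1$-Lipschitz version.*

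### 2.2. Clipping Gaussian vectors

**LEMMA 2.2.** *Let $\mathcal D$ have upper frame bound $B$ and let $0<\varepsilon\le1/2$. There is an odd map $T:\mathbb F^N\to\mathbb F^N$ such that $T$ and $\mathrm{Id}-T$ are $1$-Lipschitz and, for all $x,y\in\mathbb F^N$ and all $k$,*

$$|\langle Tx,g_k\rangle|\le C\sqrt{\log(B/\varepsilon)},\qquad\mathbb E|\langle\gamma-T\gamma,y\rangle|^2\le\varepsilon\|y\|^2.\tag{9}$$

The proof estimates the Fisher information of a density with barriers. Fisher information is used for discrepancy problems by Smirnov and Vershynin [23], and barrier densities with controlled Fisher information appear in the work of Akbas and Sra [24].

*Proof.* The complex case follows from the real one applied in $\mathbb R^{2N}$ to the atoms $g_k$ and $ig_k$, after replacing $T$ with $x\mapsto T(\sqrt2x)/\sqrt2$. So assume $\mathbb F=\mathbb R$. Put $t:=\sqrt{2\log(120B/\varepsilon)}$ and

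$$h(s):=-4\log\big(1-(|s|-t)_+^3\big)\quad\text{for }|s|<t+1,$$

with $h=+\infty$ elsewhere. The function $h$ is even and convex, and $e^{-h}$ is $C^2$ on $\mathbb R$. Moreover $h''$ is nondecreasing in $|s|$, vanishes on $[-t,t]$, and satisfies $h''e^{-h}\le60$. Let $X$ have density $p$ proportional to $e^{-\Psi}$, where

$$\Psi(x):=\|x\|^2/2+\sum_kh(\langle x,g_k\rangle).$$

The density of $\langle X,g_k\rangle$ has the form $e^{-s^2/2-h(s)}f_k(s)$. The factor $f_k$ is even, and it is log-concave by Prékopa's theorem on marginals, so it is nonincreasing in $|s|$. Since $h''$ varies in the opposite direction, Chebyshev's association inequality gives

$$\mathbb E\,h''(\langle X,g_k\rangle)\le\frac{\int h''(s)e^{-s^2/2-h(s)}ds}{\int e^{-s^2/2-h(s)}ds}\le120e^{-t^2/2}=\varepsilon/B.$$

Fix a unit vector $y$. The density $p$ is $C^2$ and decays rapidly together with its first two derivatives. From $\int\partial_y^2p=0$ and Eq. (1) we get

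$$\mathbb E(\partial_y\Psi(X))^2=\mathbb E\,\partial_y^2\Psi(X)\le1+\varepsilon.$$

Integration by parts also gives $\mathbb E[\langle X,y\rangle\,\partial_y\Psi(X)]=1$. By Cauchy–Schwarz we obtain the Cramér–Rao bound

$$\sigma^2:=\mathbb E\langle X,y\rangle^2\ge1/(1+\varepsilon)\ge1-\varepsilon.$$

Let $T$ be the map of Theorem 2.1. It is odd by uniqueness. Its values lie in the support of $p$, which proves the first part of Eq. (9). Almost everywhere its derivative $DT$ is symmetric with spectrum in $[0,1]$, so $\mathrm{Id}-T$ is $1$-Lipschitz as well. Gaussian integration by parts and the Poincaré inequality yield

$$\mathbb E[\langle\gamma,y\rangle\langle T\gamma,y\rangle]=\mathbb E\langle DT(\gamma)y,y\rangle\ge\mathbb E\|DT(\gamma)y\|^2\ge\sigma^2.$$

Hence $\mathbb E\langle\gamma-T\gamma,y\rangle^2\le1-2\sigma^2+\sigma^2\le\varepsilon$. □

### 2.3. Clipping orthonormal bases

If $\psi$ is a map defined on the unit sphere and $U$ is a unitary matrix, $\psi(U)$ denotes the matrix obtained by applying $\psi$ to each column. To pass from independent columns to orthonormal ones we condition on a polar factor, as in the comparison principles of Marcus and Pisier [25] and Tropp [26].

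**LEMMA 2.3.** *Under the assumptions of Lemma 2.2, with $N\ge2$, there is an odd $2$-Lipschitz map $\psi$ from the unit sphere to $\mathbb F^N$ such that*

$$|\langle\psi(u),g_k\rangle|\le C\sqrt{\log(B/\varepsilon)/N}\quad\text{for all }u\text{ and }k,\tag{10}$$

*and such that, for a Haar unitary matrix $U$ and every $q\ge\log(2N)$,*

$$\mathbb P\Big(\|U-\psi(U)\|>C\big(\sqrt{\varepsilon q}+q/\sqrt N\big)\Big)\le e^{-q}.\tag{11}$$

*Proof.* Write an $N\times N$ standard Gaussian matrix in polar form, $\Gamma=UP$. The factor $U$ is Haar distributed and independent of $P$, and the law of $P$ is invariant under unitary conjugation. In particular $\mathbb EP=\lambda I$ for some $\lambda$. We have $\mathbb E\operatorname{tr}P^2=N^2$ and $\mathbb E\operatorname{tr}P^4\le3N^3$, so Hölder's inequality gives

$$\lambda=N^{-1}\mathbb E\operatorname{tr}P\ge\sqrt{N/3}.\tag{12}$$

For a unit vector $u$, choose a unitary $Q$ with $Qe_1=u$ and set

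$$\psi(u):=\lambda^{-1}\,\mathbb E\,T(QPe_1).$$

By the invariance of $P$, this does not depend on the choice of $Q$. The map $\psi$ is odd, and Eq. (10) follows from Eqs. (9) and (12). Given unit vectors $u$ and $u'$, there is a unitary $O$ with $Ou=u'$ and $\|O-I\|=\|u-u'\|$: take an element of $SO(2)$ or $SU(2)$ acting on a plane that contains them. Using $OQ$ to compute $\psi(u')$, we see that the Lipschitz constant of $\psi$ is at most $\lambda^{-1}\mathbb E\|Pe_1\|\le\sqrt3$.

Let $Y$ be the matrix with columns $y_j=\gamma_j-T\gamma_j$, where $\gamma_j$ are the columns of $\Gamma$. The invariance of $P$ also gives $\mathbb E[T\gamma_j\mid U]=\lambda\psi(Ue_j)$ for each $j$, so that

$$U-\psi(U)=\lambda^{-1}\,\mathbb E[Y\mid U].\tag{13}$$

The vectors $y_j$ are independent, and $\|\mathbb E\,y_jy_j^*\|\le\varepsilon$ by Eq. (9). Gaussian concentration gives $\mathbb E\max_j\|y_j\|^2\le C(\varepsilon N+\log(2N))$. By Eq. (8), $\mathbb E\|Y\|\le C(\sqrt{\varepsilon Nq}+q)$. Since $\|Y\|$ is a $1$-Lipschitz function of $\Gamma$, its $L^q$ norm exceeds its mean by at most $C\sqrt q$. Jensen's inequality applied to Eq. (13) now shows that

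$$\big(\mathbb E\|U-\psi(U)\|^q\big)^{1/q}\le C\big(\sqrt{\varepsilon q}+q/\sqrt N\big),$$

and Eq. (11) follows from Markov's inequality. □

## 3. DEFORMATION OF UNIONS OF BASES

A clipped basis is only close to being orthonormal. Replacing it with the nearest orthonormal basis is not enough, because a correction of small operator norm can have entries much larger than $1/\sqrt N$. In this section we shrink the clipped basis slightly and make it orthonormal with a random correction of mean zero. We then prove the general deformation theorem.

### 3.1. Restoring orthogonality

**LEMMA 3.1.** *There are absolute constants $\kappa_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $0<\kappa\le\kappa_0$, and let $A$ be an $N\times N$ matrix with singular values in $[1-3\kappa,1-\kappa]$. There is a random unitary matrix $W$ such that $\mathbb EW=A$ and, whenever $\|x\|,\|y\|\le1$,*

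$$\mathbb P\Big(|\langle(W-A)x,y\rangle|>s\sqrt{\kappa/N}\Big)\le4e^{-cs^2},\qquad s>0.\tag{14}$$

*Proof.* By the singular value decomposition we may assume $A=\operatorname{diag}(1-a_j)$ with $a_j\in[\kappa,3\kappa]$. Let $G$ be a real antisymmetric matrix whose entries above the diagonal are independent centered Gaussians of variance $1/N$. For $b$ in the cube $[\kappa/2,4\kappa]^N$, define

$$d_j^2:=b_j\Big(\frac{2N}{\sum_kb_k}\Big)^{1/2},\qquad D:=\operatorname{diag}(d_j),\qquad Y:=DGD,\qquad W:=e^Y.$$

Then $W$ is orthogonal and $\|D\|^2\le8\sqrt\kappa$. Its law is invariant under conjugation by diagonal sign matrices, so $\mathbb EW$ is diagonal.

As $Y$ is antisymmetric, $e^Y$ differs from its Taylor polynomial of degree three by at most $\|Y\|^4/24$ in norm. The odd powers of $Y$ have mean zero, $\mathbb E\|Y\|^4\le C\kappa^2$, and

$$-\tfrac12\mathbb E(Y^2)_{jj}=b_j-\frac{b_j^2}{\sum_kb_k}.$$

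Therefore $1-\mathbb EW_{jj}=b_j+r_j(b)$, where $r_j$ is continuous and $|r_j(b)|\le C(\kappa/N+\kappa^2)\le\kappa/2$. The map $b\mapsto a-r(b)$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. For that value of $b$ we have $\mathbb EW=A$.

Finally, $\|e^Y-e^{Y'}\|\le\|Y-Y'\|$ for antisymmetric matrices. Thus $\langle Wx,y\rangle$ is a $C\sqrt{\kappa/N}$-Lipschitz function of the standard Gaussian variables that define $G$. Concentration of its real and imaginary parts gives Eq. (14). □

### 3.2. General result

The next theorem makes no assumption on the coherence of either dictionary.

**THEOREM 3.2.** *Let $N\ge3$ and $0<\delta\le1$. Let $\mathcal D$ be a dictionary in $\mathbb F^N$ with upper frame bound $B$, and let $\mathcal V$ be a union of $L\le N^\beta$ orthonormal bases. One can replace each of these bases with another orthonormal basis in such a way that the new atoms satisfy*

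$$|\langle\tilde u,\tilde v\rangle-\langle u,v\rangle|\le\delta\big(|\langle u,v\rangle|+N^{-1/2}\big),\qquad u,v\in\mathcal V,\tag{15}$$

*and Eq. (4) holds with a constant that depends only on $\beta$.*

*Proof.* We may assume that $N$ is large, since otherwise $\widetilde{\mathcal V}=\mathcal V$ will do. Taking the trace in Eq. (1) shows that $\mathcal D$ has at most $BN$ atoms. By concentration on the sphere, some rotation of $\mathcal V$ has coherence at most $C\sqrt{\log(BN)/N}$ with $\mathcal D$. This proves the theorem when $B(\log N)/\delta>N^{1/5}$. From now on we assume the opposite inequality, and we set

$$\kappa:=c_1\delta^2/\log N,\qquad\varepsilon:=c_1\kappa^2/\log N,$$

where $c_1$ is a sufficiently small constant. Let $\psi$ be given by Lemma 2.3, and write $\phi(x):=x-\psi(x)$.

*Step 1: rotation and clipping.* Let $V_1,\dots,V_L$ be the matrices of the bases and let $R$ be one Haar unitary matrix. Apply Eq. (11) to each $RV_l$, with $q=\log(10LN)$. Since $(\log N)/\delta\le N^{1/5}$, the threshold in Eq. (11) is at most $\kappa$ for large $N$. So, with probability at least $9/10$,

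$$\|RV_l-\psi(RV_l)\|\le\kappa,\qquad1\le l\le L.\tag{16}$$

In that case $\|\phi(Ru)\|\le\kappa$ for all $u\in\mathcal V$.

*Step 2: inner products after clipping.* Fix $u,v\in\mathcal V$ and put $x=Ru$, $y=Rv$, $\rho=\langle v,u\rangle$. We can write

$$y=\rho x+\sqrt{1-|\rho|^2}\,\theta,$$

where, conditionally on $x$, the vector $\theta$ is uniform on the unit sphere of $x^\perp$. Note that $\|y-\theta\|\le\sqrt2|\rho|$. Let $f$ be $\psi$ or the identity. The function $\theta\mapsto\langle f(\theta),\phi(x)\rangle$ is $2\|\phi(x)\|$-Lipschitz, and it has mean zero because it is odd. By concentration and a union bound, with probability at least $9/10$,

$$|\langle f(y),\phi(x)\rangle|\le C\|\phi(x)\|\big(|\rho|+\sqrt{\log N/N}\big)\tag{17}$$

for all ordered pairs $(u,v)$ and both choices of $f$.

Fix $R$ satisfying Eqs. (16) and (17), and define $\hat u:=(1-2\kappa)\psi(Ru)$. From the identity

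$$\langle\psi(x),\psi(y)\rangle-\langle x,y\rangle=-\langle\phi(x),\psi(y)\rangle-\langle x,\phi(y)\rangle$$

we obtain

$$|\langle\hat u,\hat v\rangle-\langle u,v\rangle|\le C\kappa\big(|\langle u,v\rangle|+\sqrt{\log N/N}\big).\tag{18}$$

*Step 3: orthogonalization.* By Eq. (16), the singular values of $A_l:=(1-2\kappa)\psi(RV_l)$ lie in $[1-3\kappa,1-\kappa]$. Apply Lemma 3.1 to each $A_l$, independently, and let the atoms $\tilde u$ be the columns of the resulting unitary matrices.

Inner products within a basis are preserved exactly. If $u$ and $v$ lie in different bases, then

$$\langle\tilde u,\tilde v\rangle-\langle\hat u,\hat v\rangle=\langle\tilde u-\hat u,\tilde v\rangle+\langle\hat u,\tilde v-\hat v\rangle.$$

Eq. (14) applies to both terms, because $\tilde v$ is independent of $\tilde u$ and $\|\hat u\|\le1$. It also applies to each $\langle\tilde u-\hat u,g_k\rangle$. There are only polynomially many such quantities, so with positive probability all of them have modulus at most $C\sqrt{\kappa\log N/N}=C\sqrt{c_1}\,\delta/\sqrt N$.

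For small $c_1$, this and Eq. (18) give Eq. (15). By Eq. (10) we also have $|\langle\tilde u,g_k\rangle|\le C\sqrt{\log(B/\varepsilon)/N}$, which is Eq. (4). □

### 3.3. Highly redundant incoherent completions

*Proof of Theorem 1.1.* Apply Theorem 3.2, with $\beta=2$ and $\delta/2$ in place of $\delta$, to the mutually unbiased bases of [4] or [5]. □

The restriction on the dimension disappears if a constant factor is allowed in the coherence of the new bases.

**COROLLARY 1.** *Let $N\ge3$ be arbitrary and let $\mathcal D$ be a dictionary in $\mathbb C^N$ with upper frame bound $B$. There is a union $\widetilde{\mathcal V}$ of $N$ orthonormal bases such that*

$$M(\widetilde{\mathcal V})\le C/\sqrt N,\qquad M(\mathcal D,\widetilde{\mathcal V})\le C\sqrt{\log(B\log N)/N}.$$

*Every expansion in $\mathcal D\cup\widetilde{\mathcal V}$ with at most*

$$\min\Big\{\frac1{2M(\mathcal D)},\ c\sqrt{\frac N{\log(B\log N)}}\Big\}$$

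*nonzero coefficients is the unique sparsest $\ell^\tau$ expansion of its sum, simultaneously for all $0\le\tau\le1$.*

*Proof.* Choose a prime $p\in(N,2N]$ and consider the chirp bases

$$v_{l,k}[n]=N^{-1/2}\exp\big(2i\pi(ln^2/p+kn/N)\big),\qquad0\le l,k,n<N,$$

where $l$ indexes the basis. The classical estimate for incomplete quadratic sums [27] states that $|\sum_{n=0}^{N-1}e^{2i\pi(an^2/p+\theta n)}|\le C\sqrt p$, uniformly in $\theta\in\mathbb R$ and in integers $a$ prime to $p$. So these bases have coherence at most $C/\sqrt N$, and we apply Theorem 3.2 with $\delta=1$. The last assertion follows from [1, Theorem 1.1], which gives this uniqueness for expansions with fewer than $(1+1/M)/2$ atoms in a dictionary of coherence $M$. □

## 4. LOWER ESTIMATES

In this section we show that each of the three terms in Eq. (7) is necessary. The main fact is that the coefficients of a Lipschitz image of a Gaussian vector, along a highly redundant incoherent dictionary, must have nearly Gaussian tails. Decreasing $\alpha$ only weakens our assumptions, so in the proofs we take $\alpha\le1/5$.

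### 4.1. Gaussian tails along an incoherent dictionary

It is classical that random projections tend to be Gaussian [28]. Here the directions are deterministic, and we use the Gaussian covariance identity in the manner of Chatterjee [29] and Nourdin and Peccati [30].

**LEMMA 4.1.** *Let $F:\mathbb R^n\to\mathbb R^d$ be odd and $1$-Lipschitz, and let $z_1,\dots,z_m\in\mathbb R^d$ be unit vectors with coherence at most $\mu$. Put*

$$X_i:=\langle F(\gamma),z_i\rangle,\qquad\sigma_i^2:=\mathbb EX_i^2,\qquad\zeta:=\sqrt{d\,(1/m+\mu^3)}.$$

*Then, for all $r,\sigma>0$,*

$$\frac{\operatorname{card}\{i:\sigma_i>\sigma\}}m\le Ce^{4r^2/\sigma^2}\Big(\frac1m\sum_i\mathbb P(|X_i|>r)+\frac\zeta{r^3}\Big).\tag{19}$$

*Proof.* Let $\gamma_\rho=\rho\gamma+\sqrt{1-\rho^2}\gamma'$, with $\gamma'$ an independent copy of $\gamma$. For Lipschitz functions $f$ and $g$, the covariance identity reads

$$\operatorname{Cov}(f(\gamma),g(\gamma))=\int_0^1\mathbb E\langle\nabla f(\gamma_\rho),\nabla g(\gamma)\rangle\,d\rho.$$

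Define the random $d\times d$ matrix

$$\Sigma:=DF(\gamma)\int_0^1\mathbb E[DF(\gamma_\rho)\mid\gamma]^{\mathsf T}d\rho,$$

and let $\Sigma_i:=\langle\Sigma z_i,z_i\rangle$. We have $\|\Sigma\|\le1$, hence $\|\Sigma\|_F\le\sqrt d$. The identity gives $\mathbb E[X_ih(X_i)]=\mathbb E[\Sigma_ih'(X_i)]$ for smooth Lipschitz $h$. In particular $\mathbb E\Sigma_i=\sigma_i^2$.

Fix $s\in\mathbb R$, put $c_i(s):=\operatorname{Cov}(\Sigma_i,\cos sX_i)$, and let $\eta_i$ be the sign of $c_i(s)$. Consider the matrix-valued function

$$\Theta(y):=\frac1m\sum_i\eta_i\cos(s\langle y,z_i\rangle)\,z_iz_i^{\mathsf T}.$$

Its derivative is the tensor $-\frac sm\sum_i\eta_i\sin(s\langle y,z_i\rangle)z_i^{\otimes3}$, whose squared Euclidean norm is at most

$$\frac{s^2}{m^2}\sum_{i,j}|\langle z_i,z_j\rangle|^3\le s^2(1/m+\mu^3).$$

Since $\|DF\|\le1$, the Poincaré inequality applied to each entry bounds $\mathbb E\|\Theta(F)-\mathbb E\Theta(F)\|_F^2$ by the same quantity. By Cauchy–Schwarz,

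$$\frac1m\sum_i|c_i(s)|=\mathbb E\operatorname{tr}\big[\Sigma\,(\Theta(F)-\mathbb E\Theta(F))\big]\le\zeta|s|.$$

As $X_i$ is symmetric, its characteristic function is $\varphi_i(s)=\mathbb E\cos sX_i$. It satisfies $\varphi_i'(s)=-s\sigma_i^2\varphi_i(s)-sc_i(s)$ and $\varphi_i(0)=1$. Solving this equation gives

$$\frac1m\sum_i\big|\varphi_i(s)-e^{-\sigma_i^2s^2/2}\big|\le\zeta|s|^3/3.\tag{20}$$

Fix a smooth function $b$ with $\mathbf 1_{[-1,1]}\le b\le\mathbf 1_{[-2,2]}$, and let $\xi$ be a real standard Gaussian variable. By Fourier inversion and Eq. (20), the average over $i$ of $|\mathbb Eb(X_i/r)-\mathbb Eb(\sigma_i\xi/r)|$ is at most $C\zeta/r^3$. Hence

$$\frac1m\sum_i\mathbb P(\sigma_i|\xi|>2r)\le\frac1m\sum_i\mathbb P(|X_i|>r)+\frac{C\zeta}{r^3}.$$

We conclude with the bound $\mathbb P(|\xi|>x)\ge ce^{-x^2}$. □

In the complex case we apply the lemma in the underlying real spaces, once to the real parts and once to the imaginary parts of the coefficients.

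### 4.2. Two prescribed bases

The following result applies to every highly redundant incoherent union of bases, and even to a long list of them at once.

**THEOREM 4.2.** *Let $\alpha>0$ and $1/N\le\delta\le1$. Consider a list of at most $e^{N^2/100}$ dictionaries in $\mathbb F^N$, each a union of at least $N^\alpha$ orthonormal bases with coherence at most $N^{-2/5}$. There is a union $\mathcal D$ of two orthonormal bases such that every $\delta$-copy $\widetilde{\mathcal V}$ of every dictionary in the list satisfies*

$$M(\mathcal D,\widetilde{\mathcal V})\ge c\sqrt{\log(1/\delta)/N},$$

*where $c>0$ depends only on $\alpha$. In particular, for the pair obtained with $\delta=1/N$, all rotations of these dictionaries have coherence at least $c\sqrt{\log N/N}$ with $\mathcal D$.*

*Proof.* A $\delta$-copy is also a $\delta'$-copy for $\delta'\ge\delta$, so at the cost of changing $c$ we may assume $\delta\ge N^{-\alpha/2}$. Since two bases always have coherence at least $1/\sqrt N$, we may also assume that $\delta$ is smaller than any given absolute constant. Put $\omega:=1/100$ and define $t\ge1$ by

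$$4(t+1)^2/\omega^2=\tfrac12\log(1/\delta).$$

*Step 1: few vectors have small tails.* Let $\mathcal V=\{v_i\}$ be a dictionary of the list, with $L$ bases and $m=LN$ atoms. Set

$$q(x):=\frac1m\sum_i(|\langle x,v_i\rangle|-t)_+^2,\qquad K:=\{x:q(x)\le\delta\}.$$

The set $K$ is closed, convex and symmetric, so the nearest point map $F$ onto $K$ is odd and $1$-Lipschitz. Apply Lemma 4.1 to the atoms $v_i$, with $r=t+1$ and $\sigma=\omega$. Here $\zeta\le2\delta$, and the average probability in Eq. (19) is at most $\mathbb E\,q(F(\gamma))\le\delta$. The proportion of indices with $\sigma_i>\omega$ is thus at most $C\sqrt\delta\le\omega^2$. Since $\sigma_i\le1$ for all $i$,

$$\mathbb E\|F(\gamma)\|^2=\frac Nm\sum_i\mathbb E|\langle F(\gamma),v_i\rangle|^2\le4\omega^2N.$$

For $y\in K$ we have $\operatorname{Re}\langle\gamma-F(\gamma),y-F(\gamma)\rangle\le0$, and so $\operatorname{Re}\langle\gamma,y\rangle\le\|F(\gamma)\|(\|y\|+\|\gamma\|)$. It follows that

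$$\mathbb E\sup\{\operatorname{Re}\langle\gamma,y\rangle:y\in K,\ \|y\|\le\sqrt N\}\le4\omega N.\tag{21}$$

*Step 2: choice of the pair.* The Gaussian width of a set $\mathcal S$ of matrices is $w(\mathcal S):=\mathbb E\sup_{W\in\mathcal S}\operatorname{Re}\operatorname{tr}(\Gamma^*W)$. Let $\mathcal Q$ be the set of unitary matrices with at most $\delta N$ columns outside $K/\sqrt N$, and let $\mathcal S_{\mathcal V}:=\{W_1^*W_2:W_1,W_2\in\mathcal Q\}$. Empty sets may be ignored in what follows. The exceptional columns contribute at most $\sqrt{\delta N}\|\Gamma\|_F$ to the trace, so Eq. (21) gives

$$w(\mathcal Q)\le(4\omega+\sqrt\delta)N^{3/2}\le0.05\,N^{3/2}.$$

For unitary matrices,

$$\|W_1^*W_2-W_3^*W_4\|_F^2\le2\|W_1-W_3\|_F^2+2\|W_2-W_4\|_F^2.$$

The Sudakov–Fernique comparison inequality [18] therefore gives $w(\mathcal S_{\mathcal V})\le2\sqrt2\,w(\mathcal Q)\le0.15\,N^{3/2}$.

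The supremum over each $\mathcal S_{\mathcal V}$ is a $\sqrt N$-Lipschitz function of $\Gamma$. By Gaussian concentration, taking the union over the list adds at most $\sqrt{2N\cdot N^2/100}\le0.15\,N^{3/2}$ to the width. On the other hand, by Eq. (12) the whole unitary group has width $\mathbb E\operatorname{tr}P\ge N^{3/2}/\sqrt3>0.3\,N^{3/2}$. Hence some unitary $U$ belongs to none of the sets $\mathcal S_{\mathcal V}$. Let $\mathcal D$ consist of the columns of $I$ and of $U$.

*Step 3: a copy is close to a rotation.* Let $V$ and $\widetilde V$ be the $N\times m$ matrices of $\mathcal V$ and of a $\delta$-copy. The matrix $S:=V\widetilde V^*/L$ is a contraction, and $V^*V/L$ and $\widetilde V^*\widetilde V/L$ are orthogonal projections of rank $N$. By Eq. (5),

$$2N-2\|S\|_F^2=L^{-2}\|V^*V-\widetilde V^*\widetilde V\|_F^2\le\delta^2N.$$

Choose a unitary $R$ such that $\operatorname{tr}(RS)$ is the sum of the singular values of $S$. This sum is at least $\|S\|_F^2$, so

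$$\|\widetilde V-RV\|_F^2=2m-2L\operatorname{tr}(RS)\le\delta^2m.$$

Suppose that $M(\mathcal D,\widetilde{\mathcal V})\le t/\sqrt N$. For each of the two bases $\{g_k\}$ of $\mathcal D$ we then have

$$\frac1N\sum_kq(\sqrt NR^*g_k)\le\frac1m\sum_{k,i}|\langle g_k,Rv_i-\tilde v_i\rangle|^2\le\delta^2.$$

By Markov's inequality, $R^*$ and $R^*U$ both belong to $\mathcal Q$. This gives $U\in\mathcal S_{\mathcal V}$, a contradiction. □

### 4.3. The iterated logarithm

For $1/N\le\delta\le1/\log N$ and $B=2$, Theorem 4.2 already matches Eq. (4). We now show that the term $\log\log N$ is needed even for $\delta=1$ and $B=1$. The first step is to prove that, once part of a copy has been chosen, most vectors admit no compatible copy with small entries.

**LEMMA 4.3.** *Let $0<\alpha\le1/5$, let $N$ be large enough and $N^{-\alpha/100}\le\delta\le1$. Put $\varepsilon:=\delta/\sqrt{\log N}$ and $t:=c_2\sqrt{\log(1/\varepsilon)}$, where $c_2>0$ is a sufficiently small absolute constant. Let $\{v_i\}$ and $\{v_i'\}$ be two unions of $L_1\ge N^{\alpha/2}$ orthonormal bases, each union having coherence at most $N^{-2/5}$. Let $K$ be the set of those $x\in\mathbb F^N$ for which some $x'\in\mathbb F^N$ satisfies*

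$$\|x'\|_\infty\le t,\qquad\|x'\|\le\sqrt N,\qquad|\langle x,v_i\rangle-\langle x',v_i'\rangle|\le2\delta\ \text{ for all }i.\tag{22}$$

*Then $\mathbb E\operatorname{dist}(\gamma,K)^2>\varepsilon^2N$.*

*Proof.* Assume the contrary. The pairs $(x,\varepsilon x')$ subject to Eq. (22) form a compact convex symmetric set. From now on, let $(x,\varepsilon x')$ be its nearest point to $(\gamma,0)$. Then

$$\mathbb E\|\gamma-x\|^2\le\mathbb E\operatorname{dist}(\gamma,K)^2+\varepsilon^2N\le2\varepsilon^2N.\tag{23}$$

The map $F(\gamma):=(\varepsilon x,\varepsilon x')$ is odd and $1$-Lipschitz. Apply Lemma 4.1 to the $m=L_1N$ unit vectors $z_i=(v_i,-v_i')/\sqrt2$, with $r=2\varepsilon\delta$. By Eq. (22) we always have $|X_i|\le r$. Moreover $\zeta\le CN^{-\alpha/4}$, so $\zeta/r^3\le N^{-\alpha/6}$ for large $N$. Choose $\sigma$ such that $4r^2/\sigma^2=(\alpha/12)\log N$. Eq. (19) then gives

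$$\frac1m\sum_i\sigma_i^2\le\sigma^2+Cr^2N^{-\alpha/12}\le C\varepsilon^4.$$

In terms of the matrices $V$ and $V'$ of the two dictionaries, this says that $\mathbb E\|V^*x-V'^*x'\|^2\le C\varepsilon^2m$. Multiply by $V/L_1$, which has norm $L_1^{-1/2}$. With the contraction $S:=VV'^*/L_1$ we get $\mathbb E\|x-Sx'\|^2\le C\varepsilon^2N$, and by Eq. (23),

$$\mathbb E\|\gamma-Sx'\|^2\le C\varepsilon^2N.$$

Consequently $\mathbb E\operatorname{Re}\langle S^*\gamma,x'\rangle\ge(1-C\varepsilon)N$. Since $\|x'\|^2\le N$ and $\mathbb E\|S^*\gamma\|^2\le N$, we deduce that

$$\mathbb E\|S^*\gamma-x'\|^2\le C\varepsilon N,\qquad\mathbb E\|S^*\gamma\|^2\ge N/2.\tag{24}$$

The entries of $S^*\gamma$ are Gaussian with variance at most $1$. By the second part of Eq. (24), at least a third of them have variance at least $1/4$. Each of these exceeds $t+1$ in modulus with probability at least $ce^{-C't^2}$, where $C'$ is absolute. For small $c_2$ this probability is at least $c\sqrt\varepsilon$. As $\|x'\|_\infty\le t$, we get $\mathbb E\|S^*\gamma-x'\|^2\ge c\sqrt\varepsilon N$. This contradicts the first part of Eq. (24) for large $N$, because $\varepsilon\le(\log N)^{-1/2}$. □

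**THEOREM 4.4.** *Fix $0<\alpha\le\beta$. Let $N$ be large enough, $N^\alpha\le L\le N^\beta$ and $1/N\le\delta\le1$. There is a union $\mathcal V$ of $L$ orthonormal bases of $\mathbb F^N$, with $M(\mathcal V)\le(\log N)/\sqrt N$, such that every $\delta$-copy of $\mathcal V$ has coherence at least*

$$c\sqrt{\frac{\log\log N+\log(1/\delta)}N}$$

*with the Dirac basis.*

*Proof.* As before, we may assume $\delta\ge N^{-\alpha/100}$. Take $\varepsilon$ and $t$ as in Lemma 4.3. Draw the $L$ bases independently from the Haar measure on $SO(N)$ or $SU(N)$. With probability tending to one, $M(\mathcal V)\le(\log N)/\sqrt N$.

Put $L_1:=\lceil N^{\alpha/2}\rceil$. Consider the set of all unions of $L_1$ orthonormal bases with coherence at most $N^{-2/5}$, with the distance $\max_i\|v_i-v_i'\|$. By the usual volume estimate, it contains a $\delta/\sqrt N$-net $\mathcal N$ with

$$\operatorname{card}\mathcal N\le(3\sqrt N/\delta)^{2L_1N^2}\le\exp(CL_1N^2\log N).$$

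Condition on the first $L_1$ bases $\{v_i\}$ of $\mathcal V$, assumed to have coherence at most $N^{-2/5}$. Each $\{v_i'\}\in\mathcal N$ defines a set $K$ as in Lemma 4.3. The variance of $\operatorname{dist}(\gamma,K)$ is at most $1$, and $\mathbb E\big|\|\gamma\|-\sqrt N\big|\le\sqrt2$. So the lemma implies, for $\theta$ uniform on the unit sphere,

$$\mathbb E\operatorname{dist}(\sqrt N\theta,K)\ge\varepsilon\sqrt N-1-\sqrt2\ge\varepsilon\sqrt N/2.$$

The function $U\mapsto N^{-1}\sum_j\operatorname{dist}(\sqrt NUe_j,K)$ is $1$-Lipschitz for the Frobenius norm, and it has the same mean. By concentration, it vanishes with probability at most $\exp(-c\varepsilon^2N^2)$. The probability that, for some element of $\mathcal N$, all atoms of the remaining bases lie in $K/\sqrt N$ is therefore at most

$$\exp\big(CL_1N^2\log N-c(L-L_1)\varepsilon^2N^2\big).$$

This tends to zero, since $L\varepsilon^2\ge N^{49\alpha/50}/\log N$. Fix $\mathcal V$ outside this event, with $M(\mathcal V)\le(\log N)/\sqrt N$.

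Suppose that a $\delta$-copy has all its entries bounded by $t/\sqrt N$. Its coherence is at most $(1+\log N)/\sqrt N\le N^{-2/5}$, so its first $L_1$ bases are within $\delta/\sqrt N$ of some $\{v_i'\}\in\mathcal N$. For every atom $v$ of the remaining bases, the vectors $x=\sqrt Nv$ and $x'=\sqrt N\tilde v$ then satisfy Eq. (22). This contradicts the choice of $\mathcal V$. It remains to note that $2\log(1/\varepsilon)\ge\log\log N+\log(1/\delta)$. □

### 4.4. The cost of joining two dictionaries

*Proof of Theorem 1.2.* The upper estimate is Theorem 3.2 with $\delta/(1+\log N)$ in place of $\delta$. Theorem 4.4 gives $\chi^2\ge c(\log\log N+\log(1/\delta))$ for every $B\ge1$. So it is enough to prove $\chi^2\ge c\log B$ for $25\le B\le e^N$.

Let $E$ be a subspace of dimension $d=\lfloor\log_{25}B\rfloor$. Its unit sphere has a $1/2$-net with at most $25^d\le B$ points. Complete each of these points to an orthonormal basis of $\mathbb F^N$, and let $\mathcal D$ be the union of these bases. It has upper frame bound $B$. Every orthonormal basis contains a vector whose projection onto $E$ has norm at least $\sqrt{d/N}$. That vector has an inner product of modulus at least $\frac12\sqrt{d/N}$ with some point of the net. □

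## 5. CONCLUSION

We have shown that prescribing a bounded number of bases, whatever they are, costs at most a factor of order $\sqrt{\log\log N}$ in their coherence with a highly redundant completion. The added bases are exactly orthonormal, and in complex prime power dimensions there can be $N+1$ of them that are asymptotically unbiased. When the Gram matrix of the added dictionary is prescribed up to $\delta/\sqrt N$, we have found the worst-case order of the coherence as a function of the dimension, the frame bound and the tolerance, in the range of Theorem 1.2.

Two questions remain open. The first is whether $\log\log N$ can be removed from Theorem 1.1, for fixed $\delta$, by adapting the phases of the Gram matrix to $\mathcal D$. Our lower estimates do not exclude this. Nor do they exclude a better bound when the two given bases are exactly unbiased, since the pair in Theorem 4.2 need not be. The second question is algorithmic. Our construction uses an optimal transport map and a fixed point, and it does not preserve the fast transforms of the chirp bases. For applications one would like a completion with comparable coherence whose coefficients can be computed quickly.
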